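\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\def\NN{\mathbb N}
\def\ZZ{\mathbb Z}
\def\RR{\mathbb R}
\def\Sp{\mathbb S}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Exact Rates of Approximation by ReLU Shallow Neural Networks with Quantized Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weights of a neural network are commonly stored as integers with a few bits. We determine how much approximation power a ReLU network with one hidden layer loses in this way. Let $d\geq2$ and $0<r<2d$. For networks with $m$ hidden neurons whose inner weights are integers in $[-Q,Q]$, the error of uniform approximation on the unit ball of the H\"older space $W_\infty^r([-1,1]^d)$ has the exact order
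$$m^{-\frac rd}+Q^{-r}(\log m)^{-\frac r{d-1}}+Q^{-\frac{rd}{d-1}}.$$
No condition is imposed on the biases or the outer weights. Thus quantization is free down to a sharp threshold, and below the threshold it has to be paid for with exponential width. We construct a nonuniform alphabet of the same size for which the middle term disappears, and show that no alphabet does better. For an arbitrary set of admissible weights, we obtain two-sided bounds in terms of a polynomial norming constant. They show, for example, that nonnegative inner weights give exactly the rate $(\log m)^{-r}$.
\end{abstract}

\noindent{\it Keywords}: shallow neural networks, ReLU, quantization, rates of uniform approximation, Remez inequality, rational points of bounded height

\noindent{\it Mathematics Subject Classification (2020)}: 41A25, 68T07, 41A17, 11J13

\section{Introduction}

For more than three decades, approximation theory has studied shallow neural networks
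\begin{equation}\label{net}
f(x)=\sum_{i=1}^m\beta_i\sigma(\alpha_i\cdot x-b_i),\qquad x\in D=[-1,1]^d,
\end{equation}
mostly with connection vectors $\alpha_i$ that are free in $\RR^d$. These vectors account for $d$ of the $d+2$ parameters of a neuron. In practice they are often \textbf{quantized}: each is stored as a vector of small integers together with one scale factor. For the \textbf{rectified linear unit} (ReLU) $\sigma(t)=\max\{t,0\}$, the scale factor is absorbed by $\beta_i$ and $b_i$. This leads to the hypothesis spaces
\begin{equation}
H_m(\Omega)=\Big\{\sum_{i=1}^m\beta_i\sigma(\alpha_i\cdot x-b_i):\ \alpha_i\in\Omega,\ \beta_i,b_i\in\RR\Big\},
\end{equation}
where $\Omega\subset\RR^d$ is a set containing a nonzero vector. The principal example is
$$\Omega_Q=\{-Q,\dots,Q\}^d,\qquad Q\in\NN.$$

\begin{definition}
Let $r=s+\lambda$ with $s\in\ZZ_+$ and $0<\lambda\leq1$. The H\"older space $W_\infty^r(D)$ consists of the functions $F\in C^s(D)$ with finite norm
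$$\|F\|_{W_\infty^r(D)}=\|F\|_{C^s(D)}+\max_{\|a\|_1=s}\ \sup_{x\neq y}\frac{|\partial^aF(x)-\partial^aF(y)|}{|x-y|^\lambda}.$$
Writing $\|\cdot\|_X$ for the supremum norm on a set $X$, we put
$$E_r(m,\Omega)=\sup_{\|F\|_{W_\infty^r(D)}\leq1}\ \inf_{f\in H_m(\Omega)}\|F-f\|_D.$$
\end{definition}

Much is known when $\Omega=\RR^d$. Smooth sigmoid type activations give the rate $m^{-r/d}$ \cite{Mhaskar}. For ReLU, Petrushev \cite{Petrushev} proved this rate in $L_2$ when $r\leq(d+3)/2$. In the uniform norm, Mao and Zhou \cite{MaoZhou} used the method of Klusowski and Barron \cite{KB} to obtain $(\log m)^{d+\frac12}m^{-\frac rd\frac{d+2}{d+4}}$ for integers $r<d/2+2$. This was improved to $m^{-r/d}$ for $r\leq(d+3)/2$ in \cite{YangZhou,Siegel,MSX}. Estimates of the VC dimension give the lower bound $(m\log m)^{-r/d}$ \cite{MaiorovMeir,MSX}.

The construction of Mao and Zhou has a feature that these improvements lack. It starts from a Fourier series, so its connection vectors are multiples of integer frequencies. Its output lies in $H_m(\Omega_Q)$ with $Q=\lfloor m^{\frac1d\frac{d+2}{d+4}}\rfloor$, and its error bound is $Q^{-r}$ up to logarithms. This raises the question of how $E_r(m,\Omega_Q)$ depends on the width and the precision together. How many bits preserve the rate of real weights, and can more neurons make up for fewer bits?

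Earlier work does not answer this question. Integer connection vectors appear in the density theorem of Chui and Li \cite{ChuiLi} and in the upper bounds of Mhaskar and Micchelli \cite{MM}. Vostrecov and Kreines \cite{VK} and Lin and Pinkus \cite{LinPinkus} showed that ridge functions with directions in $\Omega$ span a dense subspace exactly when no nonzero homogeneous polynomial vanishes on $\Omega$. This criterion gives no rate. Liu, Mao and Xu \cite{LMX} estimate $L_2$ errors through the fill distance and the separation of the hidden parameters, with the biases prescribed as well. For deep networks, low precision can be compensated by depth \cite{GunturkLi,OSB}, which is not available here.

Two simple arguments suggest different answers. Rounding may move a direction by an angle of order $1/Q$, which destroys oscillations of frequency above $Q$ and suggests the error $Q^{-r}$. On the other hand, $\Omega_Q$ has about $Q^d$ directions, and $n$ well placed ridge functions give the error $n^{-r/(d-1)}$ \cite{Maiorov}, which suggests $Q^{-rd/(d-1)}$. We shall see that the error passes from the first value to the second as the width grows, but only logarithmically fast.

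The purpose of this paper is to find the exact order of $E_r(m,\Omega_Q)$ for all $m$ and $Q$. There are two main ideas. First, a network can imitate a missing direction by polynomial extrapolation from the available ones, and $m$ ReLU neurons can afford this only when the condition number of the extrapolation is at most a power of $m$. Second, for the directions of $\Omega_Q$ and polynomials of degree $n$, the logarithm of this condition number has order $(n/Q)^{d-1}$ in the whole range $Q\ll n\ll Q^{d/(d-1)}$.

Throughout, $d\geq2$ and $\sigma$ is the ReLU. The letters $c,C$ denote positive constants that depend only on $d$, $r$ and any parameter shown as a subscript. The symbol $\asymp$ denotes a two-sided estimate with such constants, and $|\cdot|$ is the Euclidean norm.

\section{Main Results}

Our first main result is the following. It is proved, with the other results of this section, in Section \ref{secproof}.

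\begin{theorem}\label{main}
Let $0<r<2d$. For all integers $m\geq2$ and $Q\geq1$,
\begin{equation}\label{law}
E_r(m,\Omega_Q)\asymp m^{-\frac rd}+Q^{-r}(\log m)^{-\frac r{d-1}}+Q^{-\frac{rd}{d-1}}.
\end{equation}
\end{theorem}

In particular, integer weights attain the rate $O(m^{-r/d})$ if and only if $Q$ is at least a constant multiple of $m^{1/d}(\log m)^{-1/(d-1)}$. To see what happens below this threshold, ask for the accuracy $N^{-r}$ with $Q\asymp N^\theta$ and $N$ large.
\begin{itemize}
\item If $\theta\geq1$, the least sufficient width has order $N^d$.
\item If $1-\frac1d<\theta<1$, the \emph{logarithm} of that width has order $N^{(1-\theta)(d-1)}$.
\item If $\theta<1-\frac1d$, no width is sufficient.
\end{itemize}
All our lower bounds hold for every $r>0$. The upper bound in \eqref{law} cannot hold for $r>2d$, since a linear spline with $m$ knots approximates $t^2$ no better than $cm^{-2}$.

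The middle term of \eqref{law} is caused by the equal spacing of the levels. It can be removed without spending more bits.

\begin{theorem}\label{alphabet}
Let $0<r<2d$, $m\geq2$ and $Q\geq1$. Every alphabet $\mathcal A\subset\RR$ with $2Q+1$ elements satisfies
$$E_r(m,\mathcal A^d)\geq c\big(m^{-\frac rd}+Q^{-\frac{rd}{d-1}}\big).$$
There is such an alphabet, depending only on $d$ and $Q$, for which
$$E_r(m,\mathcal A^d)\leq C\big(m^{-\frac rd}+Q^{-\frac{rd}{d-1}}\big).$$
\end{theorem}

So the best order of accuracy possible with $2Q+1$ levels is reached at width $O(Q^{d^2/(d-1)})$ by a suitable alphabet, while equally spaced levels need width exponential in $Q$.

Our method applies to any set of weights. Let $\Sp$ be the unit sphere of $\RR^d$, with geodesic distance $\dist$ and uniform probability measure $d\omega$. Let $\Pi_n$ consist of the restrictions to $\Sp$ of real polynomials of degree at most $n$.

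\begin{definition}
The norming constants of a nonempty set $Z\subset\Sp$ are
$$\Lambda_n(Z,\omega)=\sup\{|P(\omega)|:\ P\in\Pi_n,\ \|P\|_Z\leq1\},\qquad\Lambda_n(Z)=\sup_{\omega\in\Sp}\Lambda_n(Z,\omega).$$
They may be infinite. For $\Omega\subset\RR^d$ let $\Omega^*=\{\pm\alpha/|\alpha|:\alpha\in\Omega\setminus\{0\}\}$ and
$$N_m(\Omega)=\inf\{n\in\NN:\ \Lambda_n(\Omega^*)\geq m\}\in\NN\cup\{\infty\}.$$
\end{definition}

The criterion of \cite{VK,LinPinkus} says that density holds exactly when every $\Lambda_n(\Omega^*)$ is finite. The next theorem shows that the growth of these numbers governs the rate.

\begin{theorem}\label{general}
Let $0<r<2d$ and $\epsilon>0$. For every $\Omega$ and $m\geq2$,
$$c\big(m^{-\frac rd}+N_m(\Omega)^{-r}\big)\leq E_r(m,\Omega)\leq C_\epsilon\big(m^{-\frac rd+\epsilon}+N_m(\Omega)^{-r}\big).$$
The constants do not depend on $\Omega$.
\end{theorem}

\begin{corollary}\label{cone}
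Let $0<r<2d$. If $\Omega^*$ has an interior point and is not dense in $\Sp$, then $E_r(m,\Omega)\asymp(\log m)^{-r}$, with constants depending also on $\Omega$. This holds in particular for the set $\Omega=[0,\infty)^d$ of nonnegative weights.
\end{corollary}

\section{Error Decomposition and Preliminary Analysis}

We begin with three facts about norming constants. They are nondecreasing in $n$, and taking powers of polynomials gives
\begin{equation}\label{power}
\Lambda_{kn}(Z)\geq\Lambda_n(Z)^k,\qquad k\in\NN.
\end{equation}
Since $\dim\Pi_n\asymp n^{d-1}$, we have
\begin{equation}\label{count}
\Lambda_n(Z)=\infty\quad\hbox{if }n\geq C(\#Z)^{1/(d-1)}.
\end{equation}
On each great circle, $P\in\Pi_n$ is a trigonometric polynomial of degree at most $n$. By Bernstein's inequality its Lipschitz constant is at most $n\|P\|_\Sp$. Hence
\begin{equation}\label{dense}
\Lambda_n(Z)\leq2\quad\hbox{if every point of $\Sp$ is within $1/(2n)$ of $Z$.}
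\end{equation}

The next lemma turns a sum of ridge functions into a network without changing the directions. Its proof adapts an argument of Matou\v sek \cite{Matousek} and Siegel \cite{Siegel} and is given in the appendix. Put $I=[-\sqrt d,\sqrt d]$.

\begin{lemma}\label{sparse}
Let $K,t\geq1$, $n\leq K^{d-1}$, $\nu_1,\dots,\nu_n\in\Sp$ and $g_1,\dots,g_n\in C^2(I)$. Put $v=\sum_i\|g_i''\|_{L_1(I)}$. There is a network $f$ with at most $CtK^d$ neurons, all with connection vectors among the $\nu_i$, such that
$$\sup_{x\in D}\Big|\sum_{i=1}^ng_i(\nu_i\cdot x)-f(x)\Big|\leq CvK^{-\frac{d+3}2}\,t^{-2}\sqrt{\log(2t)}.$$
\end{lemma}

Our upper bounds all come from the following estimate. It uses only the mean square of $\Lambda_n(Z,\omega)$, which is essential for the sharp threshold in Theorem \ref{main}.

\begin{proposition}\label{upper}
Let $0<r<2d$, $A,B\geq1$ and $N>0$. Suppose that for every positive integer $n\leq N$ there is a set $Z_n\subset\Omega^*$ with
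$$\#Z_n\leq Bn^{d-1},\qquad\|\Lambda_n(Z_n,\cdot)\|_{L_2(\Sp)}\leq A.$$
Then $E_r(m,\Omega)\leq C_B(N^{-r}+Am^{-r/d})$ for all $m\in\NN$.
\end{proposition}

We write $\hat F(\xi)=\int F(x)e^{-i\xi\cdot x}dx$. Fix an even function $\chi\in C^\infty(\RR)$ with $0\leq\chi\leq1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $V_t$ be the operator with Fourier multiplier $\chi(|\xi|/t)$.

\begin{proof}
Let $\|F\|_{W_\infty^r(D)}\leq1$. Extend $F$ to a function supported in $[-2,2]^d$ with H\"older norm at most $C$ \cite[Chapter 6]{Stein}. The standard Jackson estimate gives
\begin{equation}\label{jackson}
\|F-V_tF\|_{L_p(\RR^d)}\leq Ct^{-r},\qquad t\geq1,\quad p=2,\infty.
\end{equation}

\emph{Step 1: decomposition into ridge polynomials.} Fourier inversion in polar coordinates gives, for $j\geq0$,
$$V_{2^j}F(x)=\int_\Sp G_{j,\omega}(\omega\cdot x)\,d\omega,\qquad G_{j,\omega}(s)=c_d\int_\RR\hat F(\tau\omega)\chi(2^{-j}\tau)|\tau|^{d-1}e^{i\tau s}d\tau.$$
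The profiles $G_{j,\omega}$ are real. With $G_{-1,\omega}=0$, Plancherel's theorem and \eqref{jackson} yield
$$\int_\Sp\|(G_{j,\omega}-G_{j-1,\omega})''\|_{L_2(\RR)}^2\,d\omega\leq C2^{j(d+3-2r)}.$$
Let $P_{j,\omega}$ be the Taylor polynomial of $G_{j,\omega}$ at $0$ of degree $n_j=12d\,2^j$. We have $|G_{j,\omega}^{(l)}|\leq C2^{jd}2^{(j+1)l}$ for all $l$. So on $I$ the difference $G_{j,\omega}-P_{j,\omega}$ and its second derivative are bounded by $C2^{j(d+2)}2^{-n_j}\leq C2^{-jr}$. Put $P_{-1,\omega}=0$ and
$$p_{j,\omega}=P_{j,\omega}-P_{j-1,\omega},\qquad F_j(x)=\int_\Sp p_{j,\omega}(\omega\cdot x)\,d\omega.$$
Then
\begin{equation}\label{decomp}
\Big\|F-\sum_{j=0}^JF_j\Big\|_D\leq C2^{-Jr},\qquad\int_\Sp\|p_{j,\omega}''\|_{L_1(I)}^2\,d\omega\leq C2^{j(d+3-2r)}.
\end{equation}

\emph{Step 2: extrapolation.} Let $n=n_j\leq N$ and $Z=Z_n$. Since $\Lambda_n(Z,\cdot)$ is finite almost everywhere, no nonzero element of $\Pi_n$ vanishes on $Z$. By duality, $\Lambda_n(Z,\omega)$ is the least $\ell_1$ norm of a vector $(c_\nu)_{\nu\in Z}$ satisfying
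\begin{equation}\label{extrap}
P(\omega)=\sum_{\nu\in Z}c_\nu P(\nu),\qquad P\in\Pi_n.
\end{equation}
Let $(c_\nu(\omega))$ be the solution of least $\ell_p$ norm, with $p>1$ so close to $1$ that $\sum_\nu|c_\nu(\omega)|\leq2\Lambda_n(Z,\omega)$ for all $\omega$. By strict convexity it is continuous in $\omega$. Applying \eqref{extrap} to $P(\nu)=p_{j,\omega}(\nu\cdot x)$ and integrating, we obtain
$$F_j(x)=\sum_{\nu\in Z}g_\nu(\nu\cdot x),\qquad g_\nu=\int_\Sp c_\nu(\omega)p_{j,\omega}\,d\omega.$$
The Cauchy--Schwarz inequality and \eqref{decomp} give $\sum_\nu\|g_\nu''\|_{L_1(I)}\leq CA2^{j(\frac{d+3}2-r)}$. A ridge function in the direction $\nu$ is also one in the direction $-\nu$, so we may assume that each $\nu$ is a positive multiple of an element of $\Omega$.

\emph{Step 3: allocation of neurons.} Fix $\mu\in(r/2,d)$, and let $0\leq J\leq J_*$ with $n_J\leq N$. For $j\leq J$ apply Lemma \ref{sparse} to $F_j$ with $K=Bn_j$ and $t=2^{(J_*-j)\mu}$. As $\mu<d$, the total number of neurons is at most $C_B'2^{J_*d}$. As $2\mu>r$, the sum of the errors is at most
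$$C_BA\sum_{j=0}^J2^{-jr}2^{-2\mu(J_*-j)}\sqrt{1+J_*-j}\leq C_BA2^{-J_*r}.$$
Take $J_*$ maximal with $C_B'2^{J_*d}\leq m$, then take $J$ maximal, and use \eqref{decomp}. If there are no such $J,J_*\geq0$, then $m$ or $N$ is bounded, and the claim follows from $E_r(m,\Omega)\leq1$.
\end{proof}

\section{Lower Bounds by Fourier Analysis}

Every $f\in H_m(\Omega)$ can be written as
\begin{equation}\label{normal}
f(x)=\beta_0+\sum_{i=1}^m\beta_i\sigma(\omega_i\cdot x-b_i),\qquad\omega_i\in\Omega^*.
\end{equation}
The difficulty is that $\|f\|_D$ gives no bound on the $\beta_i$. We reach them through test functions supplied by the classical moment conditions for the Radon transform \cite{Helgason}.

Call a finite sum $g(\omega,b)=\sum_aY_a(\omega)\Psi_a(b)$ \emph{admissible} if, for some even $\ell$, each $Y_a$ is an even element of $\Pi_\ell$ and each $\Psi_a\in C^{d+3}(\RR)$ is real, even, supported in $[-1,1]$ and orthogonal to the polynomials of degree at most $\ell$.

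\begin{lemma}\label{test}
For admissible $g$, the formula $\hat\phi(\tau\omega)=-\tau^2\sum_aY_a(\omega)\hat\Psi_a(\tau)$ defines a real continuous function $\phi$ supported in the unit ball. For continuous $G$, for $\omega\in\Sp$ and for $f$ as in \eqref{normal},
\begin{equation}\label{pairing}
\int G(\omega\cdot x)\phi(x)\,dx=\int G(b)\,\partial_b^2g(\omega,b)\,db,\qquad\int f\phi=\sum_{i=1}^m\beta_ig(\omega_i,b_i).
\end{equation}
Moreover, $\|\phi\|_{L_1}^2\leq C\|g\|_{L_2(\Sp\times\RR)}\|\partial_b^{d+3}g\|_{L_2(\Sp\times\RR)}$.
\end{lemma}

\begin{proof}
Extend $Y_a$ to a homogeneous polynomial of degree $\ell$. The assumptions on $\Psi_a$ give $\hat\Psi_a(\tau)=\tau^\ell h_a(\tau^2)$, with $h_a$ entire and $|h_a(\tau^2)|\leq C_ge^{|{\rm Im}\,\tau|}$. Thus $\hat\phi(\xi)=-(\xi\cdot\xi)\sum_aY_a(\xi)h_a(\xi\cdot\xi)$ is entire. Since $|{\rm Im}\sqrt{\xi\cdot\xi}|\leq|{\rm Im}\,\xi|$, the Paley--Wiener--Schwartz theorem gives the support of $\phi$. On $\RR^d$ the function $\hat\phi$ is real, even and $O(|\xi|^{-d-1})$, so $\phi$ is real and continuous.

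The image of $\phi(x)dx$ under $x\mapsto\omega\cdot x$ has Fourier transform $\hat\phi(\tau\omega)$, and therefore has density $\partial_b^2g(\omega,\cdot)$. This is the first identity, and the second follows by integration by parts. Finally, $\|\phi\|_{L_2}^2=C\iint|\tau|^{d+3}|\hat g(\omega,\tau)|^2d\tau\,d\omega$, and the Cauchy--Schwarz inequality gives the norm bound.
\end{proof}

The next lemma removes the moment conditions at a cost that is only polynomial in $m$. It uses the fact that a ReLU neuron has a single kink.

\begin{lemma}\label{stable}
Let $\kappa=2d+7$. Let $\ell\geq2$ be even, let $Y\in\Pi_\ell$ be even, and let $\Psi\in C^\infty(\RR)$ be real, even and supported in $[-1,1]$. Every $f$ of the form \eqref{normal} satisfies
$$\Big|\sum_{i=1}^m\beta_iY(\omega_i)\Psi(b_i)\Big|\leq C(m\ell)^\kappa\|Y\|_\Sp\|\Psi\|_{C^{d+3}}\|f\|_D.$$
\end{lemma}

\begin{proof}
Put $\delta=[12(m+1)(\ell+1)^2]^{-1}$. Take the indicator function of the points of $[-1,1]$ at distance more than $2\delta$ from $\{\pm1,\pm b_1,\dots,\pm b_m\}$, and mollify it at scale $\delta$. We obtain an even function $0\leq w\leq1$ that is supported in $[-1,1]$, vanishes at every $b_i$ and satisfies $\|w\|_{C^{d+3}}\leq C\delta^{-d-3}$. It equals $1$ on $[-1,1]$ outside a set of measure at most $(\ell+1)^{-2}$.

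For polynomials $q$ of degree at most $\ell$, the Legendre expansion gives $\|q\|_{[-1,1]}^2\leq\frac12(\ell+1)^2\int_{-1}^1q^2$, and hence $\int wq^2\geq\frac12\int_{-1}^1q^2$. So there is a unique such $q$ for which $\Psi-wq$ is orthogonal to all polynomials of degree at most $\ell$. By uniqueness it is even, and $\int wq^2=\int\Psi q$ implies $\|q\|_{L_2[-1,1]}\leq2\|\Psi\|_{L_2}$. Markov's inequality now gives
$$\|wq\|_{C^{d+3}}\leq C\ell(m\ell^2)^{d+3}\|\Psi\|_{L_2}.$$
The function $g=Y(\omega)(\Psi-wq)(b)$ is admissible and $g(\omega_i,b_i)=Y(\omega_i)\Psi(b_i)$. Apply Lemma \ref{test}.
\end{proof}

\begin{proposition}\label{lower}
There is $\gamma=\gamma(d)\geq3$ such that $\Lambda_n(\Omega^*)\geq(2mn)^\gamma$ implies $E_r(m,\Omega)\geq cn^{-r}$ for every $r>0$.
\end{proposition}

\begin{proof}
Put $\Lambda=(2mn)^\gamma\geq8$. Choose $P_0\in\Pi_n$ with $\|P_0\|_\Sp=1$ and $\|P_0\|_{\Omega^*}\leq2/\Lambda$. Normalizing $P_0(\omega)^2+P_0(-\omega)^2$, we get an even $P\in\Pi_{2n}$ with $\|P\|_\Sp=1$ and $\|P\|_{\Omega^*}\leq1/\Lambda$.

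\emph{Step 1: using the smallness of $P$.} Let $k=\kappa+3$ and $h(t)=t^k\chi(\Lambda t)$. Then $h(P)=P^k$ on $\Omega^*$, and $\|h\|_{C^{\kappa+2}}\leq C/\Lambda$. So the Chebyshev expansion $h=\sum_{j\geq0}c_jT_j$ on $[-1,1]$ has $|c_j|\leq C\Lambda^{-1}(j+1)^{-\kappa-2}$. Each $T_j(P)$ is an even element of $\Pi_{2n(j+1)}$ bounded by $1$. Applying Lemma \ref{stable} to these polynomials and summing, we obtain
\begin{equation}\label{small}
\Big|\sum_{i=1}^m\beta_iP(\omega_i)^k\Psi(b_i)\Big|\leq C\Lambda^{-1}(mn)^\kappa\|\Psi\|_{C^{d+3}}\|f\|_D
\end{equation}
for all $f\in H_m(\Omega)$ and all $\Psi$ as in that lemma.

\emph{Step 2: the test function.} Fix a real even $\psi\in C^\infty$, supported in $[-1,1]$, such that $\theta(\tau)=\tau^2\hat\psi(\tau)$ has maximum modulus $1$ on $\RR$. Let $\ell=2kn$ and define $\Psi$ by
$$-\tau^2\hat\Psi(\tau)=\theta(\tau/\ell)^\ell.$$
Up to a constant factor, $\Psi$ is the derivative of order $2\ell-2>\ell$ of the $\ell$-fold convolution power of $\psi(\ell\,\cdot)$. Hence $g=P^k\Psi$ is admissible. Fourier inversion for $\Psi''$, with $|\theta|^\ell\leq|\theta|$, gives $\|\Psi\|_{C^{d+3}}\leq C\ell^{d+2}$. The function $\phi$ of Lemma \ref{test} satisfies $\hat\phi(\tau\omega)=P(\omega)^k\theta(\tau/\ell)^\ell$. Together with \eqref{small}, this shows that
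\begin{equation}\label{phi}
\|\phi\|_{L_1}\geq\max|\hat\phi|=1,\qquad\Big|\int f\phi\Big|\leq C\Lambda^{-1}(mn)^{\kappa+d+2}\|f\|_D.
\end{equation}

\emph{Step 3: the target.} Take $\tau_0=\tau_0(d)$ so large that $|\theta|\leq1/2$ on $[\tau_0,\infty)$ and
$$\|\phi-V_{\tau_0\ell}\phi\|_{\RR^d}\leq C\ell^d2^{1-\ell}\int_{\tau_0}^\infty|\theta(t)|t^{d-1}dt\leq2^{-d-1}.$$
Let $F=V_{\tau_0\ell}(\sgn\phi)$. Then $\|F\|_D\leq C$ and $\|F\|_{W_\infty^r(D)}\leq Cn^r$. Since $\sgn\phi$ vanishes outside $D$,
$$\int F\phi=\int(\sgn\phi)\,V_{\tau_0\ell}\phi\geq\|\phi\|_{L_1}-\tfrac12\geq\tfrac12\|\phi\|_{L_1}.$$
If some $f\in H_m(\Omega)$ had $\|F-f\|_D\leq1/4$, then $\|f\|_D\leq C$ and $\int f\phi\geq1/4$. For $\gamma=\gamma(d)$ large this contradicts \eqref{phi}. Dividing $F$ by $Cn^r$ completes the proof.
\end{proof}

The first term of \eqref{law} has nothing to do with quantization. To make \eqref{law} two-sided for all $m$ and $Q$, we need the lower bound for real weights without the logarithm of \cite{MaiorovMeir,MSX}. We derive it from Lemma \ref{test} in the appendix.

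\begin{lemma}\label{width}
For all $r>0$ and $m\in\NN$, $E_r(m,\RR^d)\geq cm^{-r/d}$.
\end{lemma}

\section{Proof of the Main Results by Diophantine Analysis}\label{secproof}

It remains to estimate the norming constants of the lattice directions. The result is a sharp Remez type inequality for the rational points of bounded height in projective space.

\begin{theorem}\label{remez}
There are constants $c,C$ depending only on $d$ such that the following hold for all $n,Q\in\NN$.

{\rm(a)} If $s\in\NN$ and $n\geq CsQ$, then $\Lambda_n(\Omega_Q^*)\geq2^{s^{d-1}}$. If $n\geq CQ^{d/(d-1)}$, then $\Lambda_n(\Omega_Q^*)=\infty$.

{\rm(b)} If $n\leq cQ^{d/(d-1)}$, there is $Z\subset\Omega_Q^*$ with $\#Z\leq Cn^{d-1}$ such that
\begin{align}
\Lambda_n(Z)&\leq C\exp\big(C(n/Q)^{d-1}\big),\label{supbound}\\
\|\Lambda_n(Z,\cdot)\|_{L_2(\Sp)}&\leq2+CQ^{-1/2}\exp\big(C(n/Q)^{d-1}\big).\label{meanbound}
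\end{align}
\end{theorem}

In particular, the least degree of a nonzero homogeneous polynomial vanishing on $\Omega_Q$ has order $Q^{d/(d-1)}$. For products of linear forms this order was found by B\'ar\'any, Harcos, Pach and Tardos \cite{BHPT}.

\begin{proof}[Proof of Theorem \ref{remez}\,{\rm(a)}]
The second claim follows from \eqref{count}. It implies the first when $s^{d-1}>Q$, so let $s^{d-1}\leq Q$. We use the fact that the lattice directions near a coordinate axis lie on a cone of low degree.

Let $L=C_0s^{d-1}$, where $C_0$ is a large integer depending on $d$. There is a nonzero homogeneous polynomial $U$ of degree $L$ on $\RR^{d-1}$ that vanishes at all $k'\in\ZZ^{d-1}$ with $|k'|<s^{d-2}$. For $d=2$ take $U(t)=t^L$. For $d\geq3$ there are at most $(2s^{d-2})^{d-1}$ conditions and at least $L^{d-2}/(d-2)!$ coefficients. Normalize $U$ by $\max_{|y|=1}|U(y)|=1$.

Write $\nu=(\nu',\cos\vartheta)\in\Sp$, so that $|\nu'|=\sin\vartheta$. Put $\rho=s^{d-2}/(\sqrt dQ)$ and $l=\lceil\pi/\rho\rceil$, and multiply $U$ by a kernel of Jackson type:
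$$P(\nu)=U(l\nu')\Big(\frac{\sin l\vartheta}{l\sin\vartheta}\Big)^{2L}.$$
This polynomial has degree at most $2Ll\leq C(s^{d-1}+sQ)\leq CsQ$, and $|P(\nu)|\leq(l\sin\vartheta)^{-L}$. For $\nu\in\Omega_Q^*$, either $U(\nu')=0$ or $\sin\vartheta\geq\rho$. Hence $\|P\|_{\Omega_Q^*}\leq\pi^{-L}$. At a suitable point with $\vartheta=\pi/(2l)$ we have $|P|=(l\sin\vartheta)^{-L}\geq(2/\pi)^L$. The ratio is at least $2^L$.
\end{proof}

For part (b) we need a discrete Remez inequality of the kind introduced by Yomdin \cite{Yomdin}. We derive it from two known facts about a nonzero polynomial $p$ of degree at most $L$ on $\RR^{d-1}$ and a ball $B_\rho=\{|u|\leq\rho\}$. By Wongkew's theorem \cite{Wongkew}, the $\epsilon$-neighborhood of $\{p=0\}\cap B_\rho$ has volume at most $C\sum_{j=1}^{d-1}(L\epsilon)^j\rho^{d-1-j}$. By the Brudnyi--Ganzburg inequality \cite{BG}, if $X\subset B_\rho$ fills a fraction $\lambda$ of its volume, then $\|p\|_{B_\rho}\leq(4(d-1)/\lambda)^L\|p\|_X$.

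\begin{lemma}\label{discrete}
There is $c_0=c_0(d)\in(0,1)$ with the following property. Let $L\in\NN$, $L\epsilon\leq c_0\rho$ and $X\subset B_{2\rho}$, and suppose that at least half of the volume of $B_\rho$ lies within distance $\epsilon$ of $X$. Then $|p(0)|\leq(16d)^L\|p\|_X$ for all polynomials $p$ of degree at most $L$.
\end{lemma}

\begin{proof}
Let $t>\|p\|_X$. A point of $B_\rho$ within $\epsilon$ of $X$ either satisfies $|p|\leq t$ or lies within $\epsilon$ of $\{p^2=t^2\}\cap B_{2\rho}$. For small $c_0$, Wongkew's theorem shows that points of the second kind fill at most a quarter of $B_\rho$. So $|p|\leq t$ on at least a quarter of $B_\rho$, and the Brudnyi--Ganzburg inequality applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{remez}\,{\rm(b)}]
Let $\delta=\eta/n$, where $\eta\leq1/8$ is a small constant fixed in Step 3. Let $Z$ be a maximal $\delta$-separated subset of $\Omega_Q^*$. Then $\#Z\leq C\delta^{1-d}$. Consider the set of holes
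$$\mathcal B=\{\omega\in\Sp:\ \dist(\omega,\Omega_Q^*)>\delta\}.$$
Every point outside $\mathcal B$ is within $2\delta$ of $Z$. By \eqref{dense} we may assume that $\mathcal B$ is nonempty.

\emph{Step 1: holes lie near rational hyperplanes.} For $\omega\in\mathcal B$ the cylinder
$$\{t\omega+y:\ Q/4\leq t\leq Q/2,\ y\perp\omega,\ |y|\leq\delta Q/4\}$$
contains no integer point. Khinchine's flatness theorem (see \cite{KL}) states that for a convex body with no integer point there is a nonzero $a\in\ZZ^d$ such that $a\cdot x$ varies on the body by at most a constant depending on $d$. We may take $a$ primitive. For the cylinder this means $Q|a\cdot\omega|+\delta Q|a-(a\cdot\omega)\omega|\leq C$. So for some $C_1=C_1(d)\geq1$,
\begin{equation}\label{bands}
\mathcal B\subset\bigcup_{\substack{a\ {\rm primitive}\\ |a|\leq\Gamma}}\mathcal B_a,\qquad\mathcal B_a=\Big\{\omega\in\Sp:|a\cdot\omega|\leq\frac{C_1}Q\Big\},\qquad\Gamma=\frac{C_1}{\delta Q}=\frac{C_1n}{\eta Q}.
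\end{equation}
In particular $\Gamma\geq1$. Once $\eta$ is fixed, we can make $\Gamma^{d-1}/Q$ as small as we wish through the constant $c$ in the hypothesis. This constant is chosen last.

\emph{Step 2: holes fill only a small part of each large cap.} Let
$$\rho=A_1\Gamma^{d-2}/Q,$$
where $A_1\geq8C_1/c_0$ is a large constant depending only on $d$. We may assume $\rho\leq1/2$, and we have $C_1/Q\leq\rho$ and $\delta\leq c_0\rho/8$. Consider the cap of radius $\rho$ about any $\omega_0\in\Sp$. A band $\mathcal B_a$ covers at most a fraction $C/(Q|a|\rho)$ of it, and meets it only if $|a\cdot\omega_0|\leq2|a|\rho$. For $h\geq1$, let $\mathcal N(h)$ count the primitive $a$ with $|a|\leq h$ that satisfy this last condition.

Fixing all coordinates of $a$ except one at which $\omega_0$ has largest modulus gives $\mathcal N(h)\leq Ch^{d-1}(1+h\rho)$. For $d=2$ we have the better bound $\mathcal N(h)\leq C(1+h^2\rho)$, because the directions counted lie in two arcs of length $C\rho$ and are $h^{-2}$-separated. In both cases, summation over $h=1,2,4,\dots$ up to $2\Gamma$ gives
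$$\sum_h\mathcal N(h)/h\leq C(\Gamma^{d-2}+\Gamma^{d-1}\rho).$$
Therefore $\mathcal B$ covers at most a fraction
\begin{equation}\label{fraction}
C\big(A_1^{-1}+\Gamma^{d-1}/Q\big)
\end{equation}
of the cap, with $C$ independent of $A_1$ and $\eta$.

\emph{Step 3: proof of \eqref{supbound}.} Let $P\in\Pi_n$ with $\|P\|_\Sp=|P(\omega_0)|=1$. Use the chart
$$\omega(u)=\cos|u|\,\omega_0+\frac{\sin|u|}{|u|}\,u,\qquad u\in\omega_0^\perp\cong\RR^{d-1},$$
which changes distances by a factor of at most $2$ on $B_1$. Put $X=\{u\in B_{2\rho}:\omega(u)\in Z\}$. By \eqref{fraction}, if $A_1$ is large and $c$ is small, at least half of $B_\rho$ lies within $4\delta$ of $X$.

Let $A_2=64ed$, $\eta=c_0/(8A_2)$ and $L=\lceil A_2n\rho\rceil$. Then $4L\delta\leq4A_2\eta\rho+4\delta\leq c_0\rho$. Let $p$ be the Taylor polynomial of $P(\omega(u))$ at $0$ of degree $L-1$. On each line through the origin, $P(\omega(u))$ is a trigonometric polynomial of degree at most $n$ bounded by $1$. Bernstein's inequality gives
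$$|P(\omega(u))-p(u)|\leq\frac{(2n\rho)^L}{L!}\leq\Big(\frac{2e}{A_2}\Big)^L=(32d)^{-L},\qquad u\in B_{2\rho}.$$
By Lemma \ref{discrete}, $1=|p(0)|\leq(16d)^L\|P\|_Z+2^{-L}$. Hence $\Lambda_n(Z)\leq2(16d)^L$. Since $L\leq1+C(n/Q)^{d-1}$, this is \eqref{supbound}.

\emph{Step 4: proof of \eqref{meanbound}.} Fix $\omega\in\Sp$ and let
$$W(\nu)=\frac{\sin((n+\frac12)\vartheta)}{(2n+1)\sin(\vartheta/2)},\qquad\vartheta=\dist(\nu,\omega).$$
Then $W\in\Pi_n$, $W(\omega)=1$ and $|W|\leq\min\{1,3/(1+n\vartheta)\}$. Let $P\in\Pi_n$ with $\|P\|_Z\leq1$, and consider a point where $|PW|$ is largest. If it lies outside $\mathcal B$, Bernstein's inequality gives $\|PW\|_\Sp\leq1+4n\delta\|PW\|_\Sp$, so $\|PW\|_\Sp\leq2$. If it lies in $\mathcal B$, we use the decay of $W$. As $|P(\omega)|\leq\|PW\|_\Sp$, we conclude that
$$\Lambda_n(Z,\omega)\leq2+\frac{3\Lambda_n(Z)}{1+n\dist(\omega,\mathcal B)}.$$
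There are at most $C\Gamma^d$ bands in \eqref{bands}, each of width at most $C/Q$, and $\Gamma\geq1$ implies $1/n\leq C/Q$. Thus
$$\int_\Sp\big(1+n\dist(\omega,\mathcal B)\big)^{-2}d\omega\leq C\Gamma^d\Big(\frac1Q+\frac1n\Big)\leq\frac CQ\Big(\frac nQ\Big)^d.$$
Together with \eqref{supbound}, this proves \eqref{meanbound}.
\end{proof}

We now prove the results of Section 2, starting with the general one.

\begin{proof}[Proof of Theorem \ref{general}]
Write $N=N_m(\Omega)$. Lemma \ref{width} gives the lower bound $cm^{-r/d}$, which is enough if $N\geq m$. If $N<m$, choose $k=k(d)\in\NN$ with $2^{k-2\gamma}\geq(2k)^\gamma$. By \eqref{power}, $\Lambda_{kN}(\Omega^*)\geq m^k\geq(2m\,kN)^\gamma$, and Proposition \ref{lower} gives $E_r(m,\Omega)\geq cN^{-r}$.

For the upper bound we may assume $N\geq2$. We use Fekete points of a higher degree, as in \cite{BBCL}. Let now $k=\lceil2/\epsilon\rceil$ and $N'=\min\{N-1,m^{1/d}\}/k$. For $n\leq N'$ we have $\Lambda_{kn}(\Omega^*)<m$ and $M:=\dim\Pi_{kn}\leq Cm$. Choose a set $Z_n$ of $M$ points of $\Omega^*$ at which the modulus of the Vandermonde determinant of $\Pi_{kn}$ is at least half its supremum over $(\Omega^*)^M$. This supremum is positive, and the Lagrange polynomials of $Z_n$ are bounded by $2$ on $\Omega^*$. So $\Lambda_{kn}(Z_n)\leq2Mm\leq Cm^2$, and \eqref{power} gives $\Lambda_n(Z_n)\leq Cm^\epsilon$. Apply Proposition \ref{upper} with $N'$, $A=Cm^\epsilon$ and $B=Ck^{d-1}$.
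\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $N_0=Q\min\{\log m,Q\}^{1/(d-1)}$. The right side of \eqref{law} has order $m^{-r/d}+N_0^{-r}$. Theorem \ref{remez}(a), with $s=\lceil(\log_2m)^{1/(d-1)}\rceil$, gives $N_m(\Omega_Q)\leq CN_0$. The lower bound follows from Theorem \ref{general}.

For the upper bound let $\epsilon=\min\{1,r\}/(4d)$ and $N=cN_0$. If $c$ is small, Theorem \ref{remez}(b) applies to all $n\leq N$, and the exponential in \eqref{meanbound} is at most $m^\epsilon$. Proposition \ref{upper} gives
$$E_r(m,\Omega_Q)\leq C\big(N_0^{-r}+m^{-r/d}+Q^{-1/2}m^{\epsilon-r/d}\big).$$
If $Q\geq m^{1/(2d)}$, the last term is at most $m^{-r/d}$. Otherwise $N_0\leq Cm^{3/(4d)}$, and the last term is at most $m^{-3r/(4d)}\leq CN_0^{-r}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{alphabet}]
By \eqref{count}, $N_m(\mathcal A^d)\leq CQ^{d/(d-1)}$, so the lower bound follows from Theorem \ref{general}.

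For $T\in\NN$ and $\delta=T^{-d}$ we construct a symmetric alphabet with at most $CT^{d-1}$ elements whose directions come within $C\delta$ of every point of $\Sp$. By symmetry it suffices to approximate the directions of $(u,1)$ with $u\in[0,1]^{d-1}$. For $1\leq j\leq d-1$ and integers $0\leq i\leq\log T$, let $h_{j,i}$ be the least power of the $j$th prime that is at least $Te^{i/d}$. Thus $h_{j,i}\asymp Te^{i/d}$.

Given $u$, call $j$ \emph{large} if $u_j\geq1/T$. For large $j$ put $i_j=\lfloor\log(1/u_j)\rfloor$ and $h_j=h_{j,i_j}$. Choose an integer $n_j$ within $\lceil e^{i_j}\rceil$ of $\delta^{-1}\log(1/u_j)$ whose least nonnegative residue modulo $h_j$ is a multiple of $\lceil e^{i_j}\rceil$. Then
$$|e^{-\delta n_j}-u_j|\leq Cu_j\delta e^{i_j}\leq C\delta.$$
By the Chinese remainder theorem there is a unique integer $0\leq k<\prod_{j\ {\rm large}}h_j\leq C/\delta$ such that $h_j$ divides $k+n_j$ for every large $j$. Define $\alpha\in\RR^d$ by
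$$\alpha_d=e^{-\delta k},\qquad\alpha_j=e^{-\delta(k+n_j)}\ \hbox{ for large }j,\qquad\alpha_j=\delta\lfloor\alpha_du_j/\delta\rfloor\ \hbox{ otherwise}.$$
Since $c\leq\alpha_d\leq1$, we have $|\alpha/\alpha_d-(u,1)|\leq C\delta$.

We count the entries that occur as $u$ varies. Those of the third kind take at most $T^{d-1}+1$ values. For given $j$ and $i_j=i$, the integer $k+n_j$ is a multiple of $h_{j,i}$ in a fixed interval of length $C/\delta$. It takes at most $CT^{d-1}e^{-i/d}$ values, and these bounds add up to $CT^{d-1}$. Finally, $k$ is determined by specifying for each $j$ either that $j$ is not large, or the number $i_j$ and the residue of $n_j$. For each $j$ there are at most
$$1+\sum_{0\leq i\leq\log T}\big(1+CTe^{i/d-i}\big)\leq CT$$
choices, so $k$ takes at most $CT^{d-1}$ values. All these entries and their negatives form the alphabet.

The upper bound is trivial for bounded $Q$. For large $Q$ take $T\asymp Q^{1/(d-1)}$ such that the alphabet has at most $2Q+1$ elements, and add arbitrary elements if necessary. For $n\leq cT^d$, a maximal $1/(4n)$-separated subset $Z_n$ of $(\mathcal A^d)^*$ has at most $Cn^{d-1}$ points and satisfies $\Lambda_n(Z_n)\leq2$ by \eqref{dense}. Proposition \ref{upper} completes the proof.
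\end{proof}

\begin{proof}[Proof of Corollary \ref{cone}]
If $\omega_0$ is outside the closure of $\Omega^*$, the polynomial $(\omega_0\cdot\nu)^n$ shows that $\Lambda_n(\Omega^*)\geq q^n$ for some $q>1$. Every point of $\Sp$ lies on a great circle through the center of a fixed cap contained in $\Omega^*$. A trigonometric polynomial of degree $n$ is bounded by $C_\Omega^n$ times its maximum on an arc of fixed length, as Lagrange interpolation at equally spaced points of the arc shows. So $\Lambda_n(\Omega^*)\leq C_\Omega^n$. Hence $N_m(\Omega)$ has order $\log m$, and Theorem \ref{general} applies with $\epsilon=r/(2d)$.
\end{proof}

\section{Discussion}

One motivation of \cite{MaoZhou} was to see whether shallow ReLU networks match shallow sigmoid networks on H\"older spaces. Under integer quantization they do not. Allow neurons $\varphi(\lambda_i\alpha_i\cdot x-b_i)$ with $\alpha_i\in\Omega_Q$ and real scale factors $\lambda_i$. For ReLU this is again $H_m(\Omega_Q)$. Now let $\varphi$ be smooth and not a polynomial. Every univariate polynomial of degree $n$ is a uniform limit of combinations of $n+1$ such neurons \cite[Section 3]{Pinkus}. For $n\leq cQ^{d/(d-1)}$, Theorem \ref{remez}(b) and \eqref{extrap} show that ridge polynomials in $Cn^{d-1}$ directions from $\Omega_Q$ span all polynomials of degree at most $n$. By Jackson's theorem, the error for $\varphi$ is therefore $O(m^{-r/d}+Q^{-rd/(d-1)})$. With the same integer weights, the accuracy $O(Q^{-rd/(d-1)})$ needs only polynomially many sigmoid neurons but exponentially many ReLU neurons.

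Mao and Zhou also ask about convolutional networks of small depth. Theorem \ref{main} covers one layer with an integer filter. Suppose that the filter is supported in $\{0,\dots,s\}$ with $s\geq2d$ and has entries in $\{-Q,\dots,Q\}$. Its $(s+d)\times d$ Toeplitz matrix has all rows in $\Omega_Q$, and the rows numbered $d,2d,\dots$ use disjoint blocks of the filter. So the set of outputs lies between $H_{\lfloor(s+1)/d\rfloor}(\Omega_Q)$ and $H_{s+d}(\Omega_Q)$, and \eqref{law} holds with $s$ in place of $m$.

Three questions are left open. We have not tracked the dependence of the constants on $d$. We have not determined for which sets $\Omega$ the $\epsilon$ in Theorem \ref{general} can be removed. Finally, our lower bounds remain valid when the biases and outer weights are quantized too, but our upper bounds treat these parameters as real numbers. It would be interesting to know the exact order when all three kinds of parameters have prescribed precisions.

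\section*{Appendix}

We prove Lemmas \ref{sparse} and \ref{width}. In the first proof we repeatedly remove a fixed fraction of the neurons by a partial coloring, as in \cite{Matousek,Siegel}, grouping only neurons with the same direction. The coloring comes from the Gaussian measure argument of Giannopoulos \cite{Giannopoulos}.

\begin{proof}[Proof of Lemma \ref{sparse}]
On $I$, the function $g_i(s)$ is the sum of $\int_Ig_i''(b)\sigma(s-b)db$ and an affine function, and the affine function costs two neurons. We treat the positive and negative parts of the $g_i''$ separately and discretize the integrals with arbitrarily small error. It is then enough to approximate a finite sum
$$h(x)=\sum_{l=1}^Mw_l\,\sigma(\nu_{i(l)}\cdot x-b_l),\qquad w_l>0,\quad\sum_lw_l\leq v,\quad b_l\in I,$$
with distinct pairs $(i(l),b_l)$. We claim that if $\tau=M/K^d\geq8$, there is a sum $\tilde h$ of the same kind with at most $(1-\frac1{1600})M$ terms such that
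\begin{equation}\label{step}
\|h-\tilde h\|_D\leq Ca\sqrt{\log\tau},\qquad a=vK^{-\frac{d+3}2}\tau^{-2}.\tag{A.1}
\end{equation}
Repeating this until $M<8tK^d$ proves the lemma, because the values of $\tau$ decrease at least geometrically.

For each $i$, order the biases and group them into disjoint consecutive triples. There are at least $(M-2n)/3\geq M/4$ triples, and the intervals they span have total length at most $2\sqrt dK^{d-1}$. Discard the triples of length above $32\sqrt d/(\tau K)$ and those of total weight above $16v/M$. Each rule discards at most $M/16$, so $M'\geq M/8$ triples remain.

For a remaining triple choose a nonzero vector $(z_l)$, indexed by its three terms, with $\sum z_l=\sum z_lb_l=0$. Scale it so that $|z_l|\leq w_l$ for all three terms and $z_l=-w_l$ for one of them. The function $\sum z_l\sigma(\nu_i\cdot x-b_l)$ has Lipschitz constant at most $16v/M$, and it vanishes unless $\nu_i\cdot x$ lies in the interval spanned by the triple. Collect these functions in a vector $\Phi(x)\in\RR^{M'}$. At most $n$ coordinates of $\Phi(x)$ are nonzero, so
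$$|\Phi(x)|\leq Ca,\qquad|\Phi(x)-\Phi(x')|\leq Ca\,\tau K|x-x'|.$$

For $j\geq0$ take a $2^{-j}/(\tau K)$-net $X_j$ of $D$ with at most $C2^{jd}\tau^{d-1}M$ points. Let $Y_0=\Phi(X_0)$. For $j\geq1$ let $Y_j$ consist of the vectors $\Phi(x)-\Phi(x')$, where $x\in X_j$ and $x'$ is a chosen nearest point of $X_{j-1}$. Then $|y|\leq Ca2^{-j}$ for $y\in Y_j$. With $s_j=C_2\sqrt{j+\log\tau}$, consider the symmetric convex set
$$\mathcal K=\{z\in\RR^{M'}:\ |z\cdot y|\leq s_j|y|\hbox{ for all }y\in Y_j,\ j\geq0\}.$$
Telescoping and continuity give $|z\cdot\Phi(x)|\leq Ca\sqrt{\log\tau}$ for $z\in\mathcal K$ and $x\in D$. By \v Sid\'ak's inequality \cite{Sidak}, the standard Gaussian measure $\mathbb P$ of an intersection of symmetric slabs is at least the product of their measures. So for large $C_2=C_2(d)$,
$$\mathbb P(\mathcal K)\geq\prod_{j\geq0}\big(1-e^{-s_j^2/2}\big)^{\#Y_j}\geq e^{-M'/20}.$$

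By symmetry, $\mathbb P(\mathcal K+\varepsilon)\geq e^{-M'/2}\mathbb P(\mathcal K)$ for each $\varepsilon\in\{-1,1\}^{M'}$. Hence some point belongs to at least $2^{M'}e^{-11M'/20}>e^{M'/10}$ of these translates. A Hamming ball of radius $M'/100$ has fewer than $e^{M'/10}$ points. So two of the corresponding sign vectors, $\varepsilon$ and $\varepsilon'$, differ in more than $M'/100$ places. The vector $\varepsilon^*=(\varepsilon-\varepsilon')/2$ lies in $\mathcal K\cap\{-1,0,1\}^{M'}$. After a change of sign if necessary, at least $M'/200$ of its coordinates equal $1$.

The sum $\tilde h=h+\varepsilon^*\cdot\Phi$ has nonnegative weights with the same total as those of $h$, and at least $M/1600$ of them vanish. It satisfies \eqref{step}.
\end{proof}

The second proof uses the square of a polynomial that vanishes at the parameters of the network, a device familiar from lower bounds for cubature formulas \cite{Temlyakov}. The target is an oscillating radial function, as in \cite{EldanShamir}.

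\begin{proof}[Proof of Lemma \ref{width}]
Write $b=\cos\vartheta$ and let $d\mu=d\omega\,d\vartheta/\pi$ on $\Sp\times[0,\pi]$. Let $\mathcal X$ be spanned by the products $Y(\omega)T_{2j}(b)$, with $Y\in\Pi_{2n}$ even and $0\leq j\leq n$. Its dimension $M$ has order $n^d$. Choose $n\asymp m^{1/d}$ larger than a constant to be specified and such that $M\geq2m$. By the addition theorem for spherical harmonics, the squares of a $\mu$-orthonormal basis of $\mathcal X$ add up to at most $2M$.

Let $f$ be as in \eqref{normal}. The elements of $\mathcal X$ vanishing at all $(\omega_i,b_i)$ form a subspace with an orthonormal basis $e_1,\dots,e_{M_0}$, where $M_0\geq M/2$. For $u=M_0^{-1/2}\sum\pm e_j$ with random signs, the expectation of $u^4$ is at most $3(2M/M_0)^2\leq48$ at every point. Fix signs such that
$$\int u^2d\mu=1,\qquad\int u^4d\mu\leq48.$$
Put $\lambda=10n$ and
$$g(\omega,b)=(1-b^2)_+^{d+7/2}\,T_\lambda(b)\,u(\omega,b)^2.$$
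If $n>d+4$, the orthogonality of the Chebyshev polynomials shows that $g$ is admissible with $\ell=4n$. For $|b|\leq1$ we have $g=(\sin\vartheta)^{2d+7}q$, where $q=u^2\cos\lambda\vartheta$ is a trigonometric polynomial in $\vartheta$ of degree at most $14n$. Each application of $\partial_b=-(\sin\vartheta)^{-1}\partial_\vartheta$ lowers the power of $\sin\vartheta$ by at most two. Bernstein's inequality in $L_2$ therefore gives $\|\partial_b^{d+3}g\|_{L_2}\leq Cn^{d+3}$, while $\|g\|_{L_2}\leq C$. The function $\phi$ of Lemma \ref{test} satisfies
\begin{equation}\label{fool}
\int f\phi=0,\qquad\|\phi\|_{L_1}\leq Cn^{\frac{d+3}2}.\tag{A.2}
\end{equation}

We now define a target that does not depend on $f$. Fix a smooth even function $0\leq\zeta\leq1$ with compact support in $\{0<|b|<1\}$, equal to $1$ outside a set of $\mu$-measure at most $1/400$. Let $J=4d-2$ and
$$G=\lambda^{-J-2}(\zeta T_\lambda)^{(J)},\qquad F(x)=\int_\Sp G(\omega\cdot x)\,d\omega.$$
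Then $G''=\zeta(b)(1-b^2)^{-2d}T_\lambda(b)+O(1/n)$, and \eqref{pairing} gives
$$\int F\phi=\iint G''g\,db\,d\omega\geq c\int\zeta(\cos\vartheta)\cos^2(\lambda\vartheta)\,u^2d\mu-\frac Cn.$$
We have $\zeta(\cos\vartheta)\cos^2(\lambda\vartheta)\geq c$ outside a set of measure at most $1/200$. On that set the integral of $u^2$ is at most $(48/200)^{1/2}<1/2$. Hence $\int F\phi\geq c$ once $n$ exceeds a constant depending on $d$.

It remains to estimate the derivatives of $F$. We have $F(x)=F_0(|x|)$, where $F_0$ vanishes on a fixed interval $[0,\rho_0]$ and
$$F_0^{(j)}(\rho)=c_d\int_{-1}^1G^{(j)}(\rho t)\,t^j(1-t^2)^{\frac{d-3}2}dt.$$
The function $G^{(j)}$ is bounded by $C_jn^{j-2}$ and is the $J$th derivative of a function bounded by $C_jn^{j-2-J}$. For $\rho\geq\rho_0$, split the integral with the cutoff $\chi(n(1-t^2))$. The part near $t=\pm1$ is at most $C_jn^{j-2-(d-1)/2}$. After $J$ integrations by parts, the rest is at most
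$$C_jn^{j-2-J}\int_{1-t^2\geq1/n}(1-t^2)^{\frac{d-3}2-J}dt\leq C_jn^{j-2-\frac{d-1}2}.$$
So $\|F\|_{C^j(D)}\leq C_jn^{j-(d+3)/2}$ for all $j$. By interpolation, $\tilde F=cn^{(d+3)/2-r}F$ lies in the unit ball of $W_\infty^r(D)$. Finally, \eqref{fool} gives
$$\|\tilde F-f\|_D\geq\frac{\int\tilde F\phi}{\|\phi\|_{L_1}}\geq cn^{-r}\geq cm^{-r/d}.\qedhere$$
\end{proof}

\end{document}
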